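\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\EX}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\hI}{\hat I}
\allowdisplaybreaks

\begin{document}
\title{Secure Semantic Communication over Less Noisy\\ Wiretap Channels at Finite Blocklength}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A semantic source has a hidden meaning and an observed part, and each may need its own protection from an eavesdropper. For less noisy wiretap channels, the resulting trade-off is known in the limit of infinite blocklength. In this paper, we give inner and outer bounds at blocklength $k$ on the whole region of success probability and the three unnormalized equivocations. They hold for finite alphabets, any key length, and encoders with or without access to the semantics. Success means meeting two distortion levels, with the semantic distortion averaged given the encoder input. The two bounds have the same form. They differ by a shift of $O(\ln^2k)$ nats for strictly less noisy channels, and of $O(\sqrt k\ln k)$ nats for all less noisy channels. In the strict case, under regularity conditions, we derive three-term expansions of the least weighted leakage and of the least key length for full secrecy of the semantics. In a binary example, access to the semantics gives no first-order gain but saves key of order $\sqrt{k\ln k}$.
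\end{abstract}

\section{Introduction}
In semantic communication, the receiver is interested in the meaning behind the data as well as in the data. A common model for this is a pair of correlated sources, the semantics $S$ and the observation $U$ \cite{liu}. Kozlov, Mirmohseni and Tafazolli \cite{kmt1} placed this source on a degraded wiretap channel with a shared key, under two distortion constraints and three equivocation constraints. They proved an outer bound for an encoder that sees either $U$ or $(S,U)$, and an inner bound for the second encoder without a key.

In this paper, we study that model at a finite blocklength $k$, with an excess-distortion criterion. Theorems \ref{th:converse} and \ref{th:direct} bound the success probability and all three equivocations at once. If Bob's channel is strictly less noisy than Eve's, the bounds agree up to a shift of $O(\ln^2k)$ nats, with no regularity assumption on the source or the operating point. For other less noisy channels the shift is $O(\sqrt k\ln k)$, and it cannot be reduced to $O(\sqrt k)$. For strictly less noisy channels at regular operating points, Theorems \ref{th:leak} and \ref{th:key} give the exact terms of order $k$, $\sqrt{k\ln k}$ and $\sqrt k$ in the least leakage and in the least key length. The second expansion also needs one input law to be optimal near the operating point.

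The wiretap channel is due to Wyner \cite{wyner} and Csisz\'ar and K\"orner \cite{ck78}, and Yamamoto \cite{yamamoto} added lossy source coding and a key. The bounds of \cite{kmt1} were improved in \cite{kmt2}. The closest work is \cite{kmt3}, which finds the exact first-order region for less noisy channels, even for multimodal sources. That result fixes the equivocations up to $o(k)$. For a uniform message and total variation secrecy, Yang, Schaefer and Poor \cite{ysp} give second-order bounds, which they match for semi-deterministic channels. For mutual information leakage, Graves and Wong \cite{gw} find the first-order effect of a fixed error probability, Akcay \cite{akcay} studies achievability with a second-order term larger than $\sqrt n$, and Hayashi and Tan \cite{ht} find the second-order equivocation of hashing. Related refined results concern one-way key agreement \cite{cao} and Gaussian channels with feedback \cite{su}.

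Our converse builds on the change-of-measure method \cite{ge,tw}. The additional steps are a separate change of measure for each state of the encoder, and a stability estimate (Lemma \ref{lem:stable}) that makes its cost polylogarithmic in the strict case. The code combines known ideas: type-dependent source-channel coding \cite{csiszar80,wik}, deliberate dropping of source blocks \cite{kpv}, the Jensen bound for resolvability \cite{hk}, and the use of one key for all source components \cite{kmt3}. To our knowledge, no matching bounds beyond the first order have been published for this model.

\section{Problem statement}\label{sec:problem}
All alphabets are finite and logarithms are natural. The source $(S^k,U^k)$ is i.i.d. with law $p_{S,U}$. The encoder input is $T^k$, where $T=U$ in case 1 and $T=(S,U)$ in case 2. We delete letters with $p_T(t)=0$. The symbol $A$ ranges over $S$, $U$ and $(S,U)$, and $V=(\hat S,\hat U)$ is the reconstruction. The distortion measures are nonnegative, and we regard both as functions of $(t,v)$. In case 1 this means that $d_s$ is replaced by the modified metric $\sum_sp_{S|U}(s|u)d_s(s,\hat s)$ of \cite{liu,kmt1}, which has the same expectation under every code.

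Bob's and Eve's memoryless channels are $W=p_{Y|X}$ and $W'=p_{Z|X}$. Throughout, we assume that for some $\eta\le1$,
\begin{equation}\label{eq:ln}
I(Q;Z)\le\eta I(Q;Y)\quad\text{for all }Q\to X\to(Y,Z).
\end{equation}
The channel is then \emph{less noisy}, and $I(X;Y)-I(X;Z)$ is concave in the input law. It is \emph{strictly} less noisy if $\eta<1$. Every degraded channel satisfies \eqref{eq:ln}, with $\eta<1$ if any two rows of $p_{Z|Y}$ have intersecting supports \cite{pw}.

\begin{definition}
A $(k,n)$ code consists of a stochastic encoder $(T^k,K)\mapsto X^n$ and a decoder $(Y^n,K)\mapsto V^k$. The key $K$ is uniform on $\mathcal K$ and independent of the source, and $\kappa=\ln|\mathcal K|$. The success probability $P_c$ is the probability that
\[
\frac1k\sum_{i}d_s(T_i,V_i)\le D_s\ \text{ and }\ \frac1k\sum_{i}d_u(T_i,V_i)\le D_u.
\]
The leakages are $L_A=I(A^k;Z^n)$, so the equivocations are $kH(A)-L_A$.
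\end{definition}

We write $\hI(\cdot\,;\cdot)$ for the mutual information of the joint type of two sequences.

\begin{definition}
A \emph{mode} is either \emph{idle} or an \emph{active} triple $(\tau,P,m)$. Here $\tau$ is a $k$-type on $\mathcal T\times\mathcal V$ that meets both distortion levels, $P$ is an $n$-type on $\mathcal X$, and $m\ge kI_\tau(T;V)$. A \emph{profile} is a joint law of the type of $T^k$ and a finitely valued mode, such that the $\mathcal T$-marginal of $\tau$ is that type whenever the mode is active.
\end{definition}

For an active mode, take any $(t^k,v^k)$ of type $\tau$ and $x^n$ of type $P$. Independently draw $A^k\sim p^k_{A|T}(\cdot|t^k)$, $Y^n\sim W^n(\cdot|x^n)$ and $Z^n\sim W'^n(\cdot|x^n)$, and set
\begin{align*}
\xi_Y&=n\hI(x^n;Y^n)-m,\\
\xi_A&=k\hI(A^k;v^k)+n\hI(x^n;Z^n)-m-\kappa.
\end{align*}
Their laws do not depend on the sequences chosen. For a profile and a real shift $b$, define
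\begin{align*}
\pi(b)&=\Pr[\text{active},\ \xi_Y\ge b],\\
\lambda_A(b)&=\EX\big[\mathbf 1\{\text{active}\}\,[\xi_A+b]^+\big].
\end{align*}

We now recall three known results. We write $a\lesssim a'$ if $a\le k^{O(1)}a'$. The variable $G$ is standard normal, with distribution function $\Phi$ and density $\phi$.

\begin{lemma}[{\cite{kmt3}}]\label{lem:first}
With $R$ channel uses per symbol, key rate $R_k$ and expected distortions, equivocation rates $\Delta_A$ are asymptotically achievable if and only if some $p_{V|T}$ meeting both distortion levels and some $p_X$ satisfy $I(T;V)\le RI(X;Y)$ and $\Delta_A\le H(A)-[g_A-R_k]^+$ for all $A$, where
\begin{equation}\label{eq:g}
g_A=I(A;V)-R[I(X;Y)-I(X;Z)].
\end{equation}
\end{lemma}

\begin{lemma}[{\cite[Chs. 2, 9, 10]{ckbook}}]\label{lem:types}
For sequences of length $l=O(k)$, the following hold.
\begin{enumerate}
\item The number of joint types is $\lesssim1$. A conditional type class with conditional entropy $H$ has between $k^{-O(1)}e^{lH}$ and $e^{lH}$ elements. A memoryless channel gives each element probability $e^{-l(H+D)}$, where $D$ is the conditional divergence of the type from the channel.
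\item If $X^l$ is uniform on a type class, then for each $y^l$, $\Pr[l\hI(X^l;y^l)\ge u]\lesssim e^{-u}$.
\item For each $k$-type $\tau$ there is a set of $\lesssim e^{kI_\tau(T;V)}$ words $v^k$ such that every $t^k$ of type $\tau_T$ has joint type $\tau$ with one of them.
\end{enumerate}
\end{lemma}

\begin{lemma}[{Bernstein; \cite{cgs}; \cite{feller}}]\label{lem:normal}
Let $\Sigma$ have variance $s^2$ and be a sum of independent centered terms bounded by $M$.
\begin{enumerate}
\item $\Pr[|\Sigma|\ge u]\le2\exp(-u^2/(2s^2+Mu))$ for $u>0$.
\item $|\EX f(\Sigma)-\EX f(sG)|=O(M)$ for $1$-Lipschitz $f$.
\item $\Pr[\Sigma\ge ts]/(1-\Phi(t))\to1$ whenever $t\ge0$ and $(1+t^3)M/s\to0$.
\end{enumerate}
\end{lemma}

\section{Main Results}
Let $b_k$ be given by the first line that applies:
\[
b_k=\begin{cases}
\ln k,&Y=X,\text{ or }\eta<1\text{ and }W,W'>0,\\
\ln^2k,&\eta<1,\\
\sqrt k\ln k,&\eta=1.
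\end{cases}
\]
Fix $R>0$ and $c>0$. There is a constant $C$, depending only on $R$, $c$, the alphabets and the channel, for which the next two theorems hold. They apply to both cases of encoder input, all large $k$, all $n\le Rk$, and all $\kappa,D_s,D_u$.

\begin{theorem}\label{th:converse}
(Converse). For every $(k,n)$ code there is a profile such that, for all three $A$,
\begin{align*}
P_c&\le\pi(-Cb_k)+k^{-c},\\
L_A&\ge\lambda_A(-Cb_k)-k^{-c}.
\end{align*}
\end{theorem}
The proof is in Appendix \ref{app:converse}.

The number $m$ plays the role of the log-size of the channel codebook. Bob succeeds when his channel carries $m$ nats. The key and the part $m-n\hI(x^n;Z^n)$ that Eve cannot resolve are subtracted from the information that $V^k$ carries about $A^k$. Whatever remains is leaked.

\begin{theorem}\label{th:direct}
(Achievability). For every profile that uses at most $N\ge1$ input types $P$, there is a $(k,n)$ code such that, for all three $A$,
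\begin{align*}
P_c&\ge\pi(C\ln k)-k^{-c},\\
L_A&\le\lambda_A(C\ln k)+\ln N+k^{-c}.
\end{align*}
One can always take $\ln N\le|\mathcal X|\ln(n+1)$.
\end{theorem}

\textbf{Achievability proof outline.} The encoder draws a mode, quantizes $T^k$ with joint type $\tau$, and pads the index with random bits up to $m$ nats. The padded index and the key select a random codeword of type $P$. Bob uses a threshold decoder across all modes. The details are in Appendix \ref{app:direct}.

Both $\pi$ and $\lambda_A$ are linear in the profile, and $m$ may be restricted to integers of size $O(k)$ by enlarging $C$. Each bound is therefore described by a linear program with polynomially many variables.

Theorem \ref{th:converse} contains the converse part of Lemma \ref{lem:first}, and hence the outer bound of \cite{kmt1}. To see this, repeat a given code independently many times and raise the distortion levels slightly, so that $P_c\to1$. With probability tending to one, the mode is then active and has $m\le nI(X;Y)+o(k)$. Apply Jensen's inequality to $\lambda_A$, and average the test channel and the input law over these modes, using convexity.

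For $\eta=1$, the shift cannot be $O(\sqrt k)$. Let $Z=Y$ be the output of a noisy binary symmetric channel, and send a uniform binary $U$ losslessly, below capacity, with a one-time pad. Then $L_U=0$ and $P_c\to1$. For typical source types, $\xi_U$ has the law of $\xi_Y$ up to an $O(\ln k)$ shift. Theorem \ref{th:converse} with shift $b$ would thus give $|\xi_Y|\le b+O(\ln k)$ with probability tending to one. Since $m\ge k\ln2-o(k)$ keeps $P$ away from point masses, $\xi_Y$ has Gaussian fluctuations of order $\sqrt k$. This excludes $b=O(\sqrt k)$.

To expand the bounds, let $n=\lfloor Rk\rfloor$ and fix weights $w_A\ge0$. A law $p$ of $T$, a test channel $q=p_{V|T}$ and an input law $P$ determine $g_A$ by \eqref{eq:g}, with $p_{A|T}$ held fixed. With $\imath$ the information density, they also determine
\begin{align*}
s_Y^2&=R\EX\Var(\imath(X;Y)|X),\\
s_A^2&=\EX\Var(\imath(A;V)|T,V)+R\EX\Var(\imath(X;Z)|X).
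\end{align*}
The first term of $s_A^2$ is zero in case 2. For $z=(p,x,(t_A))$, let
\begin{align}
F(z)=\min_{q,P}\ &\sum_Aw_A[g_A-R_k+x+t_A]^+\label{eq:F}\\
\text{s.t. }&I(T;V)+x\le RI(X;Y),\nonumber\\
&\EX d_s\le D_s,\quad\EX d_u\le D_u.\nonumber
\end{align}
This is a convex program in $(q,P)$. At $z_0=(p_T,0,0)$, its value $F_0$ is the least weighted leakage rate in Lemma \ref{lem:first}.

\begin{definition}
The program \eqref{eq:F} is \emph{regular} if the following hold.
\begin{itemize}
\item[R1.] Some pair feasible at $z_0$ satisfies strictly the rate constraint and every distortion constraint with nonzero level.
\item[R2.] $F_0>0$, and for some $\jmath:\mathcal T\to\mathbb R$, $\theta$ and $a_A$,
\begin{align*}
F(z)={}&F_0+\langle\jmath,p-p_T\rangle+\theta x\\
&+\textstyle\sum_Aa_At_A+O(|z-z_0|^2).
\end{align*}
\item[R3.] There are constants $\sigma_Y,\sigma_A\ge0$ and $\nu>0$ such that every pair feasible at $z$ with objective at most $F_0+\delta$ has $s_Y,s_A$ within $O((\delta+|z-z_0|)^\nu)$ of $\sigma_Y,\sigma_A$.
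\end{itemize}
\end{definition}

Monotonicity and the Lipschitz property in $t_A$ give $0\le a_A\le w_A$, and $F_0>0$ gives $\theta>0$. Put $\sigma_T^2=\Var\jmath(T)$ and $\Gamma(u)=\phi(\Phi^{-1}(u))$, with $\Gamma(0)=\Gamma(1)=0$.

\begin{theorem}\label{th:leak}
(Least leakage). Let $\eta<1$ or $Y=X$, let \eqref{eq:F} be regular, and fix $\epsilon\in(0,1)$. With $|\mathcal K|=\lceil e^{kR_k}\rceil$, the infimum of $\sum_Aw_AL_A$ over codes with $P_c\ge1-\epsilon$ is
\begin{align*}
&(1-\epsilon)\big[kF_0+\theta\sigma_Y\sqrt{k\ln k}+B\sqrt k\big]\\
&\qquad-\sigma_T\Gamma(\epsilon)\sqrt k+o(\sqrt k),
\end{align*}
where $B=\sum_{A:w_A>0}w_A\sigma_A\Gamma(a_A/w_A)$.
\end{theorem}

\begin{theorem}\label{th:key}
(Least key). Let $\eta<1$ or $Y=X$. In \eqref{eq:F}, take $R_k=0$, $w_S=1$ and the other weights zero. Assume that the program is regular and that one input law is optimal for all $z$ near $z_0$. Fix $\epsilon\in(0,1)$ and $\beta\ge0$. The least $\kappa$ that allows $P_c\ge1-\epsilon$ and $I(S^k;Z^n)\le k^{-\beta}$ is
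\begin{align*}
&kF_0+\sigma_S\sqrt{(1+2\beta)k\ln k}\\
&\qquad+\sqrt{k(\sigma_T^2+\theta^2\sigma_Y^2)}\,\Phi^{-1}(1-\epsilon)+o(\sqrt k).
\end{align*}
\end{theorem}

Both proofs are in Appendix \ref{app:exp}. The assumption on the input law holds, for example, if one law maximizes both $I(X;Y)$ and $I(X;Y)-I(X;Z)$.

The two $\sqrt{k\ln k}$ terms have different origins. Under partial secrecy, the term comes from Bob's noise alone. Under full secrecy of the semantics, it comes from Eve's noise and from the part of $S$ that the encoder cannot see. The term $B$ collects the components whose leakage rate is held just at zero by the trade-off with the others.

\section{Binary Case}
\subsection{System model}
Let $U$ be a uniform bit, and let $S$ be its output through a binary symmetric channel with crossover probability $\alpha\in(0,\frac12)$. Bob must recover $U^k$ exactly, and $\hat{\mathcal S}$ has one letter. The channels $W$ and $W'$ are binary symmetric with crossover probabilities $0<p_1<p_2<\frac12$. With $h_b$ the binary entropy, assume that $R(\ln2-h_b(p_1))>\ln2$ and
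\[
\rho=\ln2-h_b(\alpha)-R[h_b(p_2)-h_b(p_1)]>0.
\]
Put $v(a)=a(1-a)\ln^2\frac{1-a}a$.

\subsection{Key length and leakage}
\begin{proposition}\label{prop:binary}
Up to $o(\sqrt k)$, the least key lengths for $P_c\ge1-\epsilon$ and $I(S^k;Z^n)\le k^{-\beta}$ in cases 1 and 2 are
\begin{align*}
\kappa_1={}&k\rho+\sqrt{(1+2\beta)(v(\alpha)+Rv(p_2))k\ln k}\\
&+\sqrt{kRv(p_1)}\,\Phi^{-1}(1-\epsilon),\\
\kappa_2={}&k\rho+\sqrt{(1+2\beta)Rv(p_2)k\ln k}\\
&+\sqrt{k(v(\alpha)+Rv(p_1))}\,\Phi^{-1}(1-\epsilon).
\end{align*}
Without a key, and again up to $o(\sqrt k)$, the least $I(S^k;Z^n)$ is $(1-\epsilon)[k\rho+\sqrt{Rv(p_1)k\ln k}]$ in case 1. It is smaller by $\Gamma(\epsilon)\sqrt{kv(\alpha)}$ in case 2.
\end{proposition}

\textbf{Proof.} The degrading channel is positive, so $\eta<1$. The test channel is forced to be $V=U$. The difference $I(X;Y)-I(X;Z)$ is the sum of the strongly concave function $(1-\eta)I(X;Y)$ and the concave function $\eta I(X;Y)-I(X;Z)$. By symmetry, the uniform input maximizes it, and the rate constraint is slack there. This gives R1 and, near $z_0$,
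\[
F(z)=I_p(S;U)-R[h_b(p_2)-h_b(p_1)]+x+t_S.
\]
Hence R2 holds with $\theta=a_S=1$. Strong concavity gives R3 with $\nu=\frac12$ and $\sigma_Y^2=Rv(p_1)$. In case 1, $\sigma_T=0$ and $\sigma_S^2=v(\alpha)+Rv(p_2)$. In case 2, $\jmath=\imath(S;U)$, so $\sigma_T^2=v(\alpha)$ and $\sigma_S^2=Rv(p_2)$. Now apply Theorems \ref{th:leak} and \ref{th:key}.

\subsection{Numerical evaluation}
Take $\alpha=p_2=0.1$, $p_1=0.05$, $R=2$, $\epsilon=0.1$ and $\beta=0$. In bits, with rounded coefficients, Proposition \ref{prop:binary} reads
\begin{align*}
\kappa_1&\approx0.166k+1.647\sqrt{k\ln k}+1.678\sqrt k,\\
\kappa_2&\approx0.166k+1.345\sqrt{k\ln k}+2.074\sqrt k.
\end{align*}
The first-order region does not distinguish the two encoders here. Access to the semantics moves the variance $v(\alpha)$ from the second term to the third.

\section{Conclusion}
We bounded the finite-blocklength region of the model of \cite{kmt1} from both sides under an excess-distortion criterion. For strictly less noisy channels the bounds agree up to a polylogarithmic shift, and at regular points they give three-term expansions. We have not obtained this precision for general channels with $\eta=1$, for expected distortion, or for the unmodified semantic distortion in case 1.

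\appendices
\section{Proof of Theorem \ref{th:converse}}\label{app:converse}
Fix a code and let $\Omega=(T^k,K,X^n)$. Only the marginal channels affect $P_c$ and $L_A$. We may therefore take $Y^n$, $Z^n$ and $(S^k,U^k)$ conditionally independent given $\Omega$. Call this joint law $\mathsf P$.

Let the label $J$ list the joint types of $(S^k,U^k,V^k)$, of $(X^n,Y^n)$ and of $(X^n,Z^n)$. It has at most $N_0\lesssim1$ values. Put
\[
\delta=k^{-c-2},\qquad\Lambda=2\ln(N_0/\delta)=O(\ln k).
\]

\textbf{Change of measure.} For a value $\omega$ of $\Omega$, let $\mathcal D_\omega$ be the set of $y^n$ on which Bob succeeds. Call $\omega$ \emph{live} if $W^n(\mathcal D_\omega|x^n)\ge\delta$. For live $\omega$, let $m_\omega$ be the least $u$ with
\[
W^n\big(\mathcal D_\omega\cap\{n\hI(x^n;y^n)\le u\}\,\big|\,x^n\big)\ge\delta.
\]
By minimality,
\begin{equation}\label{eq:quantile}
W^n(\mathcal D_\omega|x^n)\le\delta+\Pr[n\hI(x^n;Y^n)\ge m_\omega].
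\end{equation}
By pigeonhole, $\mathcal D_\omega\cap\{n\hI\le m_\omega\}$ has a subset $\mathcal G_\omega$ of probability at least $\delta/N_0$ on which the type of $(x^n,y^n)$ and the type $\tau_\omega$ of $(t^k,v^k)$ are constant. The type $\tau_\omega$ meets both distortion levels.

Define $\tilde{\mathsf P}$ from $\mathsf P$ by conditioning $Y^n$ on $\mathcal G_\omega$, separately for each live $\omega$. \emph{This leaves the law of $(S^k,U^k,\Omega,Z^n)$, and hence each $L_A$, unchanged.} Redefine $J=*$ when $\Omega$ is not live.

Call $j\ne*$ \emph{frequent} if $\tilde{\mathsf P}[J=j]\ge\delta/N_0$, and \emph{rare} otherwise. Rare labels have total probability at most $\delta$. For frequent $j$, the law $\mathsf P_j=\tilde{\mathsf P}[\,\cdot\,|J=j]$ satisfies
\begin{equation}\label{eq:dom}
\mathsf P_j\le e^\Lambda\mathsf P,\qquad D(\mathsf P_j\|\mathsf P)\le\Lambda.
\end{equation}
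Write $I_j$ for mutual information under $\mathsf P_j$. Under this law, all empirical quantities below are constants.

By \eqref{eq:dom} and Lemma \ref{lem:types}, each value of $A^k$ has $\mathsf P_j$-probability at most $e^{\Lambda-k\hat H(A^k)}$. Given $V^k$, there are at most $e^{k\hat H(A^k|V^k)}$ values. Hence
\begin{equation}\label{eq:src}
I_j(A^k;Y^n,K)\ge I_j(A^k;V^k)\ge k\hI(A^k;V^k)-\Lambda.
\end{equation}
This includes $A=T$.

\textbf{The profile.} Since $T^k$ and $K$ are independent under $\mathsf P$, \eqref{eq:dom} gives $I_j(T^k;K)\le\Lambda$. With $r$ the type of $Y^n$,
\begin{align*}
I_j(T^k;Y^n|K)&\le I_j(\Omega;Y^n)\le\EX_j\ln\frac{\mathsf P_j(Y^n|\Omega)}{r^n(Y^n)}\\
&\le\Lambda+\EX_j\ln\frac{W^n(Y^n|X^n)}{r^n(Y^n)}\\
&\le\Lambda+n\hI(X^n;Y^n).
\end{align*}
Together with \eqref{eq:src}, every frequent label satisfies
\begin{equation}\label{eq:rate}
k\hI(T^k;V^k)\le n\hI(X^n;Y^n)+3\Lambda.
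\end{equation}

To a live $\omega$ with $kI_{\tau_\omega}(T;V)\le m_\omega+3\Lambda$, assign the mode $(\tau_\omega,P,m_\omega+3\Lambda)$, where $P$ is the type of $x^n$. Make every other $\omega$ idle. This defines a profile. By \eqref{eq:rate}, a live but idle $\omega$ leads only to rare labels. So \eqref{eq:quantile} gives
\[
P_c\le\pi(-3\Lambda)+2\delta,
\]
which implies the first claim.

\textbf{Equivocation analysis.} Define the function of the label
\[
\zeta=k\hI(A^k;V^k)+n\hI(X^n;Z^n)-n\hI(X^n;Y^n)-\kappa.
\]
For frequent $j$, \eqref{eq:src} gives $I_j(A^k;Y^n)\ge k\hI(A^k;V^k)-\kappa-\Lambda$. By \eqref{eq:dom} and the chain rule, Lemma \ref{lem:channel} applies to $(A^k,X^n,Y^n,Z^n)$ under $\mathsf P_j$. Therefore
\[
I_j(A^k;Z^n)\ge\zeta(j)-C_1b_k
\]
for a constant $C_1$. Choose $C$ with $Cb_k\ge C_1b_k+3\Lambda+1$.

Let $\mathcal J$ be the set of frequent $j$ with $\zeta(j)>Cb_k$. Set $J'=J$ if $J\in\mathcal J$, and $J'=*$ otherwise. Using $-(1-u)\ln(1-u)\le u$, we get $H(J')\le(\Lambda+1)\tilde{\mathsf P}[J\in\mathcal J]$. Thus
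\begin{align*}
L_A&\ge I(A^k;Z^n|J')-H(J')\\
&\ge\sum_{j\text{ frequent}}\tilde{\mathsf P}[J=j]\,[\zeta(j)-Cb_k]^+.
\end{align*}
Since $\zeta\le O(k)$, adding the rare labels changes the sum by $O(k\delta)\le k^{-c}$.

Finally, condition on an active $\omega$. Then $n\hI(X^n;Y^n)\le m$, the pair $(t^k,V^k)$ has type $\tau_\omega$, and $A^k$ and $Z^n$ are generated independently of $V^k$ by their own channels. So $\zeta$ is at least a variable with the law of $\xi_A$. The second claim follows.

\section{Proofs of Lemma \ref{lem:stable} and Lemma \ref{lem:channel}}
\begin{lemma}\label{lem:stable}
Let $(E,X,Y)$ be finite random variables with $D(p_{Y|E,X}\|W|p_{E,X})\le\gamma$, where $\gamma>0$. Let $Y^\circ$ be a fresh output of $W$ with input $X$. If $E_1$ is a function of $(E,X)$ and $E_2$ is a function of $E_1$, then
\[
\Big|\sqrt{I(E_1;Y|E_2)}-\sqrt{I(E_1;Y^\circ|E_2)}\Big|\le\chi,
\]
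where $\chi^2=C_W\gamma(1+\ln^+\frac1\gamma)$ and $C_W$ depends only on $W$. If $W>0$, one can take $\chi^2=C_W\gamma$.
\end{lemma}

\textbf{Proof.} Put $\psi(a,r)=a\ln\frac ar-a+r\ge0$. We first check that
\begin{equation}\label{eq:psi}
s\ln^2s\le(2+\ln^+s)\,\psi(s,1).
\end{equation}
For $s\le1$, the right side minus the left has derivative $-\ln^2s$ and vanishes at $1$. For $s\ge1$, it equals $(s+1)\ln s-2(s-1)\ge0$.

The squared derivative of $u\mapsto\sqrt{\psi(u^2,r)}$ is $s\ln^2s/\psi(s,1)$, where $s=u^2/r$. Fix $\vartheta\in(0,1]$. By \eqref{eq:psi}, for $r\ge\vartheta$ this map is Lipschitz on $[0,1]$ with constant $\sqrt{2+\ln(1/\vartheta)}$.

Let $Y',Y''$ be $Y,Y^\circ$ in either order. Let $p_i$ and $q_i$ be their conditional laws given $E_i$, and put $\|f\|^2=\EX\sum_yf(y)^2$. Divergence is jointly convex and dominates the squared Hellinger distance, so $\|\sqrt{p_i}-\sqrt{q_i}\|^2\le\gamma$ for $i=1,2$. Take $r=\max\{q_2,\vartheta\}$. Since $r$ depends only on $E_2$,
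\[
\big\|\sqrt{\psi(p_1,r)}\big\|^2=I(E_1;Y'|E_2)+\big\|\sqrt{\psi(p_2,r)}\big\|^2,
\]
and the same identity holds for $q$ and $Y''$. Also $\psi(q_2,r)\le\vartheta\mathbf 1\{q_2<\vartheta\}$. The triangle inequality gives
\begin{align*}
\sqrt{I(E_1;Y'|E_2)}\le{}&\sqrt{I(E_1;Y''|E_2)}+\sqrt{\gamma(2+\ln\tfrac1\vartheta)}\\
&+\Big(\vartheta\sum_y\Pr[q_2(y)<\vartheta]\Big)^{1/2}.
\end{align*}
In general, take $\vartheta=\min\{\gamma,1\}$.

If $W>0$, take $\vartheta=\frac14\min W$. When $Y''=Y^\circ$, the last term is zero. When $Y''=Y$, we have $p_2\ge4\vartheta$, so $q_2(y)<\vartheta$ implies $(\sqrt{p_2(y)}-\sqrt{q_2(y)})^2\ge\vartheta$. The last term is then at most $\sqrt\gamma$. This proves the lemma.

\begin{lemma}\label{lem:channel}
Let $n\le Rk$ and $1\le\Lambda=O(\ln k)$. Let $(M,X^n,Y^n,Z^n)$ be finite random variables with
\[
D(p_{Y^n,Z^n|M,X^n}\|W^n\times W'^n|p_{M,X^n})\le\Lambda.
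\]
If $(X,Y,Z)$ are the symbols at an independent uniform time, then
\[
I(M;Y^n)-I(M;Z^n)\le n[I(X;Y)-I(X;Z)]+O(b_k).
\]
\end{lemma}

\textbf{Proof.} Let $i$ be the uniform time, $Q=(i,Y^{i-1},Z_{i+1}^n)$, $E=(Q,M)$ and $\gamma=\Lambda/n$. The chain rule gives
\[
\sum_{l=1}^nD\big(p_{Y_l|M,X^n,Z^n,Y^{l-1}}\big\|W\big|p_{M,X^n,Z^n,Y^{l-1}}\big)\le\Lambda.
\]
By convexity, $D(p_{Y|E,X}\|W|p_{E,X})\le\gamma$. Reversing time gives the same bound for $Z$ and $W'$. In particular, $I(E;Y|X)$ and $I(E;Z|X)$ lie in $[0,\gamma]$.

The Csisz\'ar sum identity \cite[Lemma 17.12]{ckbook} holds for every joint law. It shows that the left side of the claim is $n[I(E;Y|Q)-I(E;Z|Q)]$. Expand
\[
I(E;Y|Q)=I(X;Y)+I(E;Y|X)-I(X;Y|E)-I(Q;Y),
\]
and do the same for $Z$. It remains to bound each of
\begin{equation}\label{eq:two}
I(X;Z|E)-I(X;Y|E),\qquad I(Q;Z)-I(Q;Y)
\end{equation}
from above by $O(b_k/n)$. If $Y=X$, the first is nonpositive and the second is at most $I(Q;Z|X)\le\gamma$.

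Otherwise, write either difference as $a'^2-a^2$ with $a,a'\ge0$. For fresh outputs $Y^\circ$ and $Z^\circ$, \eqref{eq:ln} bounds the first information by $\eta$ times the second. Apply Lemma \ref{lem:stable} to both channels, with $(E_1,E_2)=((E,X),E)$ or $(Q,\text{constant})$. This gives $a'\le\sqrt\eta\,a+2\chi$. Maximizing over $a\le\sqrt{\ln|\mathcal Y|}$,
\[
a'^2-a^2\le\begin{cases}4\chi^2/(1-\eta),&\eta<1,\\
4\chi\sqrt{\ln|\mathcal Y|}+4\chi^2,&\eta=1.\end{cases}
\]
Now $n\chi^2=O(\ln^2k)$ and $n\chi=O(\sqrt k\ln k)$. For positive channels, $n\chi^2=O(\ln k)$. This bounds \eqref{eq:two} as required.

\section{Proof of Theorem \ref{th:direct}}\label{app:direct}
Put $b=C\ln k$. Modes with $m>n\ln|\mathcal X|$ contribute nothing to $\pi(b)$, so we make them idle. We round every other $m$ up to an integer, at the cost of a shift by one that is absorbed in $C$. There are now $\lesssim1$ modes. We may assume that some mode is active.

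\textbf{Source codebook.} For each active mode take the covering set of Lemma \ref{lem:types}. A \emph{message} consists of the mode, a word $v^k$ of this set, and one of $\lceil e^{m-kI_\tau(T;V)}\rceil$ padding values. Each mode has $\lesssim e^m$ messages.

\textbf{Channel codebook.} A \emph{subcode} assigns to each pair $l=(\text{message},\text{key})$ an independent codeword $x^n(l)$, uniform on the type class $P$ of its mode. Draw $\lceil k^{2c+3}\rceil$ independent subcodes. All of them are public.

\textbf{Encoding.} Draw the mode from the profile, given the type of $T^k$. If it is active, choose a word $v^k$ having joint type $\tau$ with $T^k$, a uniform padding value and a uniform subcode. Send the corresponding codeword. If it is idle, send a fresh uniform sequence from a fixed one of the input type classes in use.

\textbf{Decoding.} Bob searches the codewords of his key in all subcodes and all modes. If exactly one has $n\hI(x^n;Y^n)\ge m+b$, where $m$ belongs to its own mode, he outputs its word $v^k$.

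\textbf{Errors at decoding.} For every codebook, a codeword is sent and passes the test with probability $\pi(b)$. By Lemma \ref{lem:types} and the union bound, the probability that another codeword passes has mean $\lesssim e^{-b}$. For large $C$, Markov's inequality makes this probability at most $k^{-c}$ for at least nine tenths of the codebooks.

\textbf{Equivocation analysis.} Consider one subcode. Fix $a^k$, a word $v^k$, and a joint type $\mu$ of $(a^k,t^k,v^k)$ with $(T,V)$-marginal $\tau$. By Lemma \ref{lem:types}, given $A^k=a^k$, the source produces this joint type with probability at most $e^{-kI_\mu(T;V|A)}$. Moreover,
\[
I_\mu(T;V|A)\ge I_\tau(T;V)-\hI(a^k;v^k).
\]
Sum over $\mu$, and include the uniform padding and key. Then
\begin{equation}\label{eq:post}
\Pr[l\,|\,a^k]\lesssim\exp\{k\hI(a^k;v^k)-m-\kappa\}.
\end{equation}

Let $Q_P$ be Eve's output law for a uniform input of type $P$. In the sum defining $Q_P(z^n)$, keep only the inputs whose joint type with $z^n$ is that of $x^n$. This gives
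\begin{equation}\label{eq:ratio}
W'^n(z^n|x^n)/Q_P(z^n)\lesssim e^{n\hI(x^n;z^n)}.
\end{equation}
Let $\bar Q$ be the average of the $Q_P$ in use, so that $Q_P\le N\bar Q$. The leakage of the subcode is at most $\EX\ln[p(Z^n|A^k)/\bar Q(Z^n)]$.

Condition on $A^k=a^k$, the selected $l$, its codeword, and $Z^n=z^n$. The other codewords keep their original law. Hence the conditional mean of $p(z^n|a^k)$ is at most
\[
N\bar Q(z^n)\Big(1+\Pr[l\,|\,a^k]\,\frac{W'^n(z^n|x^n(l))}{Q_P(z^n)}\Big).
\]
In the idle mode it is at most $N\bar Q(z^n)$. By Jensen's inequality, \eqref{eq:post} and \eqref{eq:ratio}, the mean leakage is at most
\[
\ln N+\EX\big[\mathbf 1\{\text{active}\}\ln(1+e^{\xi_A+O(\ln k)})\big].
\]
We have $\ln(1+e^u)\le[u+d]^++e^{-d}$ for $d\ge0$. For large $C$, the mean leakage is therefore at most $\ln N+\lambda_A(b)+\frac12k^{-c}$.

The subcode index is independent of $A^k$, so revealing it to Eve cannot reduce the leakage. Thus $L_A$ is at most the average of the subcode leakages, which are i.i.d. and of size $O(k)$. By Chebyshev's inequality, this average exceeds its mean by $\frac12k^{-c}$ with probability $O(1/k)$. So one codebook meets the error bound and all three leakage bounds.

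\section{Proofs of Theorem \ref{th:leak} and Theorem \ref{th:key}}\label{app:exp}
Take $c=2$ for Theorem \ref{th:leak} and $c=\beta+2$ for Theorem \ref{th:key}. All shifts $b$ are $O(\ln^2k)$. Put $h=k^{-1/2}\ln k$, and let $\gamma>0$ be a small constant.

Call a source type $p$ \emph{typical} if $|p-p_T|\le k^{-1/2}\ln^{2/3}k$. Other types have total probability $k^{-\omega(1)}$, so we ignore them in the converses and make them idle in the constructions. Put $\Sigma_T=k\langle\jmath,p-p_T\rangle$. This is a centered i.i.d. sum with variance $k\sigma_T^2$, and it is $o(kh)$ on typical types.

\textbf{Fluctuations within a mode.} For an active mode write $\tau=p\times q$, and define $x$ by $kx=nI(X;Y)-m$. Then $(q,P)$ is feasible in \eqref{eq:F} at $(p,x)$, and also at $(p,x')$ with $x'=\min\{x,h\}$.

With $\hat W$ the conditional type of $Y^n$,
\[
n\hI(x^n;Y^n)-\sum_i\imath(x_i;Y_i)
\]
equals $nD(\hat W\|W|P)-nD(P\hat W\|PW)$, which lies between $0$ and $nD(\hat W\|W|P)$. The same argument applies to $Z^n$. It also applies to $A^k$, with the remainder bounded by $k$ times the divergence from $p_{A|T}$ of its conditional type given $(t^k,v^k)$. Hence
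\begin{equation}\label{eq:split}
\begin{aligned}
\xi_Y&=kx+\Sigma_Y+r_Y,\\
\xi_A&=k(g_A+x)-\kappa+\Sigma_A+r_A+O(1).
\end{aligned}
\end{equation}
The remainders satisfy $r\ge0$ and $\Pr[r\ge u]\lesssim e^{-u}$ by Lemma \ref{lem:types}. The sums $\Sigma_Y,\Sigma_A$ have $O(k)$ independent centered terms bounded by $O(\ln k)$. Their variances are $ks_Y^2+O(1)$ and $ks_A^2+O(1)$, and $s_Y,s_A$ are uniformly bounded. In particular, by Bernstein's inequality,
\begin{equation}\label{eq:dead}
x\le-h\ \Longrightarrow\ \Pr[\xi_Y\ge-b]=k^{-\omega(1)}.
\end{equation}

Call a mode \emph{good} if $p$ is typical, $x>-h$, and its objective at $(p,x',0)$ is at most $F_0+k^{-1/3}$. By R3, its $s_Y,s_A$ are within $O(k^{-\nu/3})$ of $\sigma_Y,\sigma_A$. Let $(\Sigma,\sigma)$ be $(\pm\Sigma_Y,\sigma_Y)$ or $(\pm\Sigma_A,\sigma_A)$. For fixed $d>0$, uniformly over good modes,
\begin{align}
\Pr[\Sigma\ge\sqrt k(\sigma\sqrt{2d\ln k}+\gamma)]&=o(k^{-d}/\ln k),\label{eq:up}\\
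\Pr[\Sigma\ge\sqrt k(\sigma\sqrt{2d\ln k}-\gamma)]&=\omega(k^{-d}\ln k).\label{eq:low}
\end{align}
For $\sigma>0$, part 3 of Lemma \ref{lem:normal} shows that these probabilities are $k^{-d}e^{\mp\Theta(\sqrt{\ln k})}$. For $\sigma=0$, use part 1.

\textbf{Rounding.} Suppose $p$ is typical, $z-z_0=O(h)$, and $(q,P)$ is optimal at $z$. Mix this pair with the pair of R1, giving the latter weight $C'\ln k/k$. Round $p\times q$ to a $k$-type with marginal $p$ without enlarging its support, and round $P$ to an $n$-type. Rounding changes informations by $O(\ln k/k)$ and distortions by $O(1/k)$, and it preserves zero distortion. For large $C'$, convexity shows that $m=nI(X;Y)-kx$ gives a valid mode with objective $F(z)+O(\ln k/k)$. We call it the \emph{rounded optimum} at $z$. It is good if $|x|<h$.

\textbf{Converse of Theorem \ref{th:leak}.} For $a\in[0,1]$, testing on the event $\{G>\Phi^{-1}(1-a)\}$ gives
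\begin{equation}\label{eq:gauss}
\EX[u+\sigma G]^+-au\ge\sigma\Gamma(a).
\end{equation}
The right side is the infimum of the left side over $u$. Put
\[
\Psi=kF_0+\theta\sigma_Y\sqrt{k\ln k}+B\sqrt k.
\]
For a single active mode, let $\pi_0=\Pr[\xi_Y\ge-b]$ and $\ell=\sum_Aw_A\EX[\xi_A-b]^+$. We claim that, uniformly for typical $p$,
\begin{equation}\label{eq:claim}
\ell\ge\pi_0(\Psi+\Sigma_T)-\theta\gamma\sqrt k-o(\sqrt k).
\end{equation}
If $x\le-h$, this follows from \eqref{eq:dead}. For any other mode that is not good, Jensen's inequality gives $\ell\ge kF_0+k^{2/3}-O(b)$, which suffices.

For a good mode put $u_A=g_A-R_k+x'$ and $f_A=\EX[u_A+\sigma_AG/\sqrt k]^+$. By \eqref{eq:split} and Lemma \ref{lem:normal}, $\ell\ge k\sum_Aw_Af_A-o(\sqrt k)$. If $0<a_A<w_A$, let $t_A$ be the point of $[-h,h]$ nearest to $-u_A$. Otherwise let $t_A=0$. For $w_A>0$ and large $k$,
\[
w_Af_A-w_A[u_A+t_A]^++a_At_A\ge\frac{w_A\sigma_A\Gamma(a_A/w_A)}{\sqrt k}.
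\]
Indeed, if $a_A\in\{0,w_A\}$, this is Jensen's inequality. Otherwise it is \eqref{eq:gauss} when $|u_A|\le h$, and the left side is at least $\min\{a_A,w_A-a_A\}h$ when $|u_A|>h$. Sum over $A$, bound the objective below by $F(p,x',(t_A))$, and use R2. This gives
\[
\ell\ge\Psi+\Sigma_T+\theta(kx'-\sigma_Y\sqrt{k\ln k})-o(\sqrt k).
\]
If $kx'\ge\sqrt k(\sigma_Y\sqrt{\ln k}-\gamma)$, then \eqref{eq:claim} follows. Otherwise $x=x'$, and \eqref{eq:low} with $d=\frac12$ and $\gamma/2$ gives $1-\pi_0=\omega(h)$. Since $F_0>0$, we then have $(1-\pi_0)(\Psi+\Sigma_T)=\omega(kh)$, whereas $\ell\ge\Psi+\Sigma_T-O(kh)$. So \eqref{eq:claim} holds in all cases.

Average over the profile of Theorem \ref{th:converse}, with $\pi_0=0$ for the idle mode. Then $\EX\pi_0\ge1-\epsilon-k^{-2}$. With $u=\sqrt k\,\sigma_T\Phi^{-1}(1-\epsilon)$, Lemma \ref{lem:normal} gives
\begin{align*}
\EX\pi_0(\Psi+\Sigma_T)&\ge(\Psi+u)\EX\pi_0-\EX[u-\Sigma_T]^+\\
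&\ge(1-\epsilon)\Psi-\sqrt k\,\sigma_T\Gamma(\epsilon)-O(1).
\end{align*}
Letting $\gamma\to0$ proves the lower bound.

\textbf{Achievability of Theorem \ref{th:leak}.} By \eqref{eq:gauss}, there are constants $y_A$ with
\[
\sum_A\big(a_Ay_A+w_A\EX[\sigma_AG-y_A]^+\big)\le B+\gamma.
\]
For typical $p$, use the rounded optimum at $t_A=y_A/\sqrt k$ and $x=(\sigma_Y\sqrt{\ln k}+2\gamma)/\sqrt k$. By \eqref{eq:up}, $\Pr[\xi_Y<b]=o(k^{-1/2})$. By \eqref{eq:split}, Lemma \ref{lem:normal} and subadditivity of $[\cdot]^+$,
\begin{align*}
&\sum_Aw_A\EX[\xi_A+b]^+\\
&\quad\le kF(z)+\sqrt k\sum_Aw_A\EX[\sigma_AG-y_A]^++o(\sqrt k)\\
&\quad\le\Psi+\Sigma_T+O(\gamma\sqrt k).
\end{align*}
Activate the typical types in increasing order of $\Sigma_T$, randomizing on the last one, until their mass is $1-\epsilon+\gamma/\sqrt k$. By the central limit theorem,
\[
\EX[\Sigma_T\mathbf 1\{\text{active}\}]=-\sqrt k\,\sigma_T\Gamma(\epsilon)+o(\sqrt k).
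\]
Theorem \ref{th:direct} gives a code with $P_c\ge1-\epsilon$ whose weighted leakage exceeds the stated value by at most $O(\gamma\sqrt k)$. Let $\gamma\to0$.

\textbf{Converse of Theorem \ref{th:key}.} Put $\bar\sigma^2=\sigma_T^2+\theta^2\sigma_Y^2$ and
\[
\kappa(y)=kF_0+\sigma_S\sqrt{(1+2\beta)k\ln k}+y\sqrt k.
\]
Suppose that admissible codes with $\kappa\le\kappa(y)$ exist for infinitely many $k$. Theorem \ref{th:converse} gives profiles with $\pi(-b)\ge1-\epsilon-o(1)$ and $\lambda_S(-b)\le2k^{-\beta}$. These inequalities persist if $\kappa$ is raised to $\kappa(y)$.

By Markov's inequality and \eqref{eq:dead}, we lose only $o(1)$ in $\pi(-b)$ by keeping just the modes with typical $p$, with $x>-h$, and with
\begin{equation}\label{eq:small}
\EX[\xi_S-b]^+\le k^{-\beta}\ln k.
\end{equation}
For these modes, Jensen's inequality gives $k(g_S+x)\le\kappa(y)+O(b)$, so they are good. They also satisfy
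\[
k(g_S+x)\le kF_0+(y+3\gamma)\sqrt k.
\]
Otherwise, \eqref{eq:low} with $d=\beta+\frac12$ would give $\xi_S-b\ge\gamma\sqrt k$ with probability $\omega(k^{-\beta-1/2}\ln k)$, contradicting \eqref{eq:small}.

Now R2 gives $\Sigma_T+\theta kx'\le(y+4\gamma)\sqrt k$. As $\Sigma_T=o(kh)$, this forces $x'=x$. By \eqref{eq:split}, outside an event of probability $o(1)$, the event $\xi_Y\ge-b$ implies
\[
\Sigma_T-\theta\Sigma_Y\le(y+5\gamma)\sqrt k.
\]
Apply part 2 of Lemma \ref{lem:normal} to a Lipschitz upper bound on the indicator of this event, first for $\Sigma_Y$ given the mode and then for $\Sigma_T$. We obtain $1-\epsilon\le\Pr[\bar\sigma G\le y+6\gamma]$. Hence $y\ge\bar\sigma\Phi^{-1}(1-\epsilon)$.

\textbf{Achievability of Theorem \ref{th:key}.} Let $y=\bar\sigma\Phi^{-1}(1-\epsilon)+4\gamma$ and $|\mathcal K|=\lceil e^{\kappa(y)}\rceil$. For typical $p$, define $x$ by
\[
\Sigma_T+\theta kx=(y-2\gamma)\sqrt k,
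\]
and use the rounded optimum at $(p,x,0)$. By assumption, all these modes can be given the same input type, so $N=1$. The same normal approximation gives $\pi(b)\ge\Pr[\bar\sigma G\le y-3\gamma]-o(1)$. This exceeds $1-\epsilon$ by a positive constant.

By R2, $k(g_S+x)\le kF_0+(y-2\gamma)\sqrt k+O(\ln^2k)$. With $u=\sqrt k(\sigma_S\sqrt{(1+2\beta)\ln k}+\gamma)$, \eqref{eq:split} gives
\[
\EX[\xi_S+b]^+\le\EX[\Sigma_S-u]^++o(k^{-\beta}).
\]
For a large constant $C''$, Bernstein's inequality shows that the event $\Sigma_S>C''\sqrt{k\ln k}$ contributes $o(k^{-\beta})$. The rest is at most $C''\sqrt{k\ln k}\,\Pr[\Sigma_S\ge u]$, which is $o(k^{-\beta})$ by \eqref{eq:up}. Theorem \ref{th:direct} now gives $P_c\ge1-\epsilon$ and $L_S\le k^{-\beta}$ for large $k$. Letting $\gamma\to0$ finishes the proof.

\begin{thebibliography}{99}
\bibitem{liu} J. Liu, S. Shao, W. Zhang and H. V. Poor, ``An indirect rate-distortion characterization for semantic sources: General model and the case of Gaussian observation,'' \emph{IEEE Trans. Commun.}, 2022.
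\bibitem{kmt1} D. Kozlov, M. Mirmohseni and R. Tafazolli, ``Secure semantic communication over wiretap channel,'' \emph{Proc. IEEE ITW}, 2024, arXiv:2405.03361.
\bibitem{wyner} A. D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, 1975.
\bibitem{ck78} I. Csisz\'ar and J. K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, 1978.
\bibitem{yamamoto} H. Yamamoto, ``Rate-distortion theory for the Shannon cipher system,'' \emph{IEEE Trans. Inf. Theory}, 1997.
\bibitem{kmt2} D. Kozlov, M. Mirmohseni and R. Tafazolli, ``Secure semantic communication over wiretap channels: Rate-distortion-equivocation tradeoff,'' arXiv:2509.12142.
\bibitem{kmt3} D. Kozlov, M. Mirmohseni and R. Tafazolli, ``Secure joint source-channel coding of multimodal semantic sources,'' arXiv:2605.14334.
\bibitem{ysp} W. Yang, R. F. Schaefer and H. V. Poor, ``Wiretap channels: Nonasymptotic fundamental limits,'' \emph{IEEE Trans. Inf. Theory}, 2019.
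\bibitem{gw} E. Graves and T. F. Wong, ``Wiretap channel capacity: Secrecy criteria, strong converse, and phase change,'' arXiv:1701.07347.
\bibitem{akcay} K. Akcay, ``Finite-length analysis of wiretap codes using universal hash functions,'' arXiv:2405.06131.
\bibitem{ht} M. Hayashi and V. Y. F. Tan, ``Equivocations, exponents and second-order coding rates under various R\'enyi information measures,'' arXiv:1504.02536.
\bibitem{cao} D. Cao, ``Second-order image characterization with distortion and secrecy,'' arXiv:2610.09472.
\bibitem{su} S. Su, Y. Yang, C. Qi, X. He, B. Dai and X. Tang, ``Secure joint source-channel coding for the AWGN channel with feedback: A finite blocklength analysis,'' arXiv:2601.07472.
\bibitem{ge} W. Gu and M. Effros, ``A strong converse for a collection of network source coding problems,'' \emph{Proc. IEEE ISIT}, 2009.
\bibitem{tw} H. Tyagi and S. Watanabe, ``Strong converse using change of measure arguments,'' \emph{IEEE Trans. Inf. Theory}, 2020.
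\bibitem{csiszar80} I. Csisz\'ar, ``Joint source-channel error exponent,'' \emph{Probl. Control Inf. Theory}, 1980.
\bibitem{wik} D. Wang, A. Ingber and Y. Kochman, ``The dispersion of joint source-channel coding,'' \emph{Proc. Allerton Conf.}, 2011.
\bibitem{kpv} V. Kostina, Y. Polyanskiy and S. Verd\'u, ``Variable-length compression allowing errors,'' \emph{IEEE Trans. Inf. Theory}, 2015.
\bibitem{hk} J. Hou and G. Kramer, ``Informational divergence approximations to product distributions,'' \emph{Proc. Canadian Workshop Inf. Theory}, 2013.
\bibitem{pw} Y. Polyanskiy and Y. Wu, ``Strong data-processing inequalities for channels and Bayesian networks,'' in \emph{Convexity and Concentration}, Springer, 2017.
\bibitem{ckbook} I. Csisz\'ar and J. K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed., Cambridge Univ. Press, 2011.
\bibitem{cgs} L. H. Y. Chen, L. Goldstein and Q.-M. Shao, \emph{Normal Approximation by Stein's Method}, Springer, 2011.
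\bibitem{feller} W. Feller, ``Generalization of a probability limit theorem of Cram\'er,'' \emph{Trans. Amer. Math. Soc.}, 1943.
\end{thebibliography}
\end{document}
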